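\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\gr}{\mathsf{greedy}}

\begin{document}

\title{Greedy Retrieval of Highly Redundant Coded Data Is Delay-Optimal Among Non-Preemptive Schemes Under Decreasing Failure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher with $L$ threads retrieves files stored with an $(n,k)$ erasure code, where $n\ge L+k-1$. The greedy scheme gives all threads to the oldest request. Chen et al.\ proved that it minimizes the mean delay when chunk downloading times are i.i.d.\ exponential, and left other distributions open. To our knowledge, exact optimality beyond the exponential distribution has since been established in this model only for replication, that is, for $k=1$.

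We prove that for every $k$ and every i.i.d.\ downloading time with a decreasing failure rate (DFR), the greedy scheme minimizes the mean delay among all non-preemptive on-line schemes. The arrival process is arbitrary, provided that it is independent of the downloading times. The DFR class contains all mixtures of exponentials, as well as heavy-tailed Lomax and Weibull distributions. Under the same assumptions, the greedy scheme stochastically minimizes the largest delay and the vector of in-order delivery times.

We also show that DFR cannot be relaxed to the new-worse-than-used property, which suffices for $k=1$. Over that larger class, with $k$ and $L$ allowed to grow, the greedy scheme can be worse than the optimum by any factor.
\end{abstract}

\section{INTRODUCTION}\label{intro}

Storage clouds often protect a file with an $(n,k)$ maximum-distance-separable (MDS) code, which stores $n$ chunks and recovers the file from any $k$ of them. The spare chunks can also shorten a read. A dispatcher may open more than $k$ downloads and drop the slow ones as soon as the file can be decoded. With only $L$ threads, however, each redundant download occupies a thread that another request could have used.

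Chen et al.\ \cite{chen} resolved this tradeoff for exponential downloading times. Their main theorem \cite[Theorem 6.4]{chen} states that if $n\ge L+k-1$, the \textsf{greedy} scheme, which puts every thread on the head-of-line request, is delay-optimal for any arrival process. Their proof rests on an invariance: $L$ busy threads deliver chunks at the same rate whatever they are working on. The dispatcher then controls only which request receives each chunk.

For other distributions this invariance is lost. The rate at which chunks arrive depends on the ages of the downloads in progress, and these ages depend on past decisions. When $k=1$, the difficulty is mild, because the greedy scheme restarts all threads at every completion. When $k>1$, a completion usually restarts one thread and leaves the other $L-1$ to age. A competing scheme can stagger its downloads, or spread them over several requests, and may then have younger downloads than the greedy scheme does. We therefore ask: \emph{does the greedy scheme remain exactly optimal for coded files when downloads are not memoryless?}

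We answer this question for downloads that are no more likely to finish soon the longer they have been running. Throughout, $n\ge L+k-1$, and the downloading times are i.i.d.\ and independent of the arrivals. Schemes are non-preemptive, as in the formulation of \cite{chen}: a download stops only when it completes or its request departs. Our contributions are the following.
\begin{itemize}
\item For every distribution with a decreasing failure rate (DFR), every $k$ and $L$, and every arrival sequence, the greedy scheme minimizes the expected total delay of the first $N$ requests, for each $N$ (Theorem~\ref{thm:main}). Competing schemes may idle, randomize, serve requests out of order, and know all future arrivals. A constant failure rate gives the setting of \cite{chen}.
\item Under the same assumptions, the greedy scheme stochastically minimizes the in-order delivery times, the time to clear a backlog, and the largest delay (Theorem~\ref{thm:order}).
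\item For $k=1$, the greedy scheme is known to be optimal for the larger class of new-worse-than-used (NWU) distributions. We show that this fails for coded files by an arbitrarily large factor, for suitable NWU distributions and large $k$ and $L$ (Theorem~\ref{thm:nwu}).
\end{itemize}

Section~\ref{related} reviews earlier results, and Section~\ref{system} sets up the model. Section~\ref{renewal} proves an inequality for superposed renewal processes, which takes the place of the memoryless property. Sections~\ref{dfr} and~\ref{nwu} treat the DFR and NWU cases, and Section~\ref{conclusion} lists what remains open.

\section{RELATED WORK}\label{related}

The benefit of replication under highly variable service times is well understood for single tasks. Koole and Righter \cite{koole} showed that replicating a job on all servers is optimal for NWU service times; see also \cite{kim}. Sun, Koksal and Shroff \cite{sun16} studied jobs made of several replicated tasks. Under their full replication policies all servers start afresh after each task, so no ages are carried from one completion to the next.

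A second line of work ties each chunk to its own server. Shah, Lee and Ramchandran \cite{shah} proved that, under first-come-first-served service, sending a request to all servers is best for every $k$ when service is exponential. Their corresponding NWU result needs $k=1$ and full utilization. Joshi, Soljanin and Wornell \cite{joshi} compared policies through the total server time that a job consumes. For $k=1$ and log-convex tails, which is the DFR condition, they showed that starting all replicas together minimizes its mean. We use the same quantity, and Lemma~\ref{lem:mono} extends their observation to $k>1$ and adaptive starting times in the thread model.

The closest work to ours, after \cite{chen}, is that of Sun et al.\ \cite{sun15}, who study the same thread model. For exponential downloads with preemption, they extend exact optimality to heterogeneous codes of high redundancy. For low redundancy with exponential downloads, and for new-better-than-used downloads, they obtain additive gaps of $O(\log L)$ mean downloading times. Their one exact result for non-exponential downloads \cite[Theorem 7]{sun15} concerns NWU distributions and non-preemptive schemes, and requires $k=1$. We remove that requirement for DFR distributions and show that, for the greedy scheme, it cannot be removed for all NWU distributions.

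Some of our tools have classical roots. Monotonicity of a single DFR renewal process was studied by Brown \cite{brown}. The sign induction in Lemma~\ref{lem:two} is in the spirit of Kaluza's argument for log-convex sequences \cite{kaluza}. Splitting the total delay into contributions from pairs of jobs is a standard device in scheduling; see, e.g., \cite{motwani}. Our additions are the renewal inequality of Section~\ref{renewal} and its application to a pair of requests treated as a single one.

\section{SYSTEM MODEL}\label{system}

Requests $1,2,\ldots$ arrive at times $0\le a_1\le a_2\le\cdots$, with finitely many in any bounded interval. We treat these times as fixed. A random arrival process independent of the downloading times is covered by conditioning on it.

Each of the $L$ threads downloads one chunk at a time, and the downloads of a request concern distinct chunks. A request departs when $k$ of its downloads have completed. Its other downloads are then terminated at no cost. We assume $n\ge L+k-1$, so that an unfinished request always has an unused chunk for any free thread.

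\subsection{Problem Formulation}

Downloading times are i.i.d., positive and finite, with distribution $F$, density $f$ and tail $\Fb=1-F$.

\begin{definition}
$F$ is \textit{DFR} if $\Fb(x)=\exp(-\int_0^x h(u)\,du)$ for a nonincreasing function $h:(0,\infty)\to(0,\infty)$, called the failure rate. In this case we take $f=h\Fb$. $F$ is \textit{NWU} if $\Fb(x+y)\ge\Fb(x)\Fb(y)$ for all $x,y\ge0$.
\end{definition}

Every DFR distribution is NWU. Examples of DFR distributions are mixtures of exponentials, the Lomax distribution $\Fb(x)=(1+x)^{-\alpha}$, and Weibull and gamma distributions with shape at most one. We assume no moment condition, so expectations may be infinite.

\begin{definition}\label{def:scheme}
A \textit{non-preemptive on-line scheme} decides when each free thread starts a download, and for which request in the system. A download keeps its thread until it completes or its request departs. Decisions at time $t$ depend only on the history $\mathcal H_t$, which consists of the starts and completions up to time $t$, the whole arrival sequence, and an independent random seed. We write $\Pi$ for the set of such schemes under which every request eventually departs with probability one.
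\end{definition}

Let $T_i$ be the departure time of request $i$ and $D_i=T_i-a_i$ its delay. The mean delay of a scheme $\pi$ is
\[
\E_\pi[D]=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\E_\pi[D_i],
\]
or the plain average if there are finitely many requests. A scheme is \textit{delay-optimal} if it minimizes $\E_\pi[D]$ over $\Pi$.

For random vectors, $U\lest V$ denotes the usual stochastic order: $\E[\phi(U)]\le\E[\phi(V)]$ for all bounded continuous $\phi$ that are nondecreasing in each coordinate. By mollification, it is enough to check such $\phi$ with bounded continuous partial derivatives. By truncation, the inequality extends to all nonnegative continuous nondecreasing $\phi$.

\subsection{Thread Allocation Schemes}

The \textsf{greedy} scheme of \cite{chen} keeps all $L$ threads on the earliest unfinished request. A thread that completes a chunk immediately starts another chunk of that request, until the request departs. The \textsf{sharing} scheme starts exactly $k$ downloads per request.

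Let $\tau$ be the time of the $k$th point in the superposition of $L$ independent renewal processes with gap distribution $F$, all started at time $0$. The greedy scheme is a single-server first-come-first-served queue whose service times $\tau_1,\tau_2,\ldots$ are independent copies of $\tau$. Lindley's recursion gives
\begin{align}
T_j^{\gr}&=\max_{1\le p\le j}\Big(a_p+\sum_{i=p}^{j}\tau_i\Big),\label{eq:greedyT}\\
D_j^{\gr}&=\tau_j+w_j(\tau_1,\ldots,\tau_{j-1}),\label{eq:greedyD}
\end{align}
where
\[
w_j(y_1,\ldots,y_{j-1})=\max_{1\le p\le j}\Big(\sum_{i=p}^{j-1}y_i-(a_j-a_p)\Big).
\]
The function $w_j$ is continuous and nondecreasing. It is nonnegative because the term $p=j$ is zero.

A small example shows that the scheme now affects the amount of work. Let $L=k=2$. Suppose that a download is instantaneous with probability $1/2$ and otherwise exponential with mean $1$, which is a limit of DFR distributions. The sharing scheme spends one unit of thread time per request on average. Under the greedy scheme, both threads get stuck with no chunk in hand with probability $1/4$, and with one chunk in hand with probability $1/4$. These cases cost $3/2$ and $1$ units on average, and the remaining case costs nothing. The greedy scheme thus spends only $5/8$ of a unit.

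\section{ANALYSIS OF SUPERPOSED RENEWAL PROCESSES}\label{renewal}

In this section and the next, $F$ is DFR.

\begin{definition}
A \textit{renewal process of age $x\ge0$} is a point process on $(0,\infty)$ whose first point has tail $\Fb(x+\cdot)/\Fb(x)$ and whose later gaps are independent with distribution $F$.
\end{definition}

Of two such processes, the younger is clearly at least as likely to produce the first point. After that point, their order of age may be reversed. The next lemma shows that the initially younger process nevertheless keeps its advantage at every later point.

\begin{lemma}\label{lem:two}
Let processes $1$ and $2$ be independent renewal processes of ages $x\le y$, respectively. Let $S$ be the time of the $m$th point of their superposition, and let $J\in\{1,2\}$ be the process that owns it. For every $m\ge1$ and every bounded Borel function $\psi\ge0$,
\[
\E[\psi(S)\one\{J=1\}]\ge\E[\psi(S)\one\{J=2\}].
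\]
\end{lemma}

\begin{IEEEproof}
We prove the inequality conditionally on the times $0<s_1<\cdots<s_m$ of the first $m$ points. Label each index by the process that owns the point. Add the point $s_0=-x$ with label $1$ and the point $s_{-1}=-y$ with label $2$, so that $s_{-1}\le s_0<s_1$. The joint density of the times and labels is
\begin{equation}\label{eq:density}
\frac{1}{\Fb(x)\Fb(y)}\;\Fb(s_m-s_q)\prod_{j=1}^m f(s_j-s_{p(j)}).
\end{equation}
Here $p(j)$ is the last index before $j$ with the same label as $j$, and $q$ is the last index whose label differs from that of $m$.

Let $-1\le b<i\le m$. Suppose that the labels up to $i$ are fixed, and that $b$ is the last index before $i$ whose label differs from that of $i$. Define
\[
Z_i(b)=\sum\pm\,\Fb(s_m-s_q)\prod_{j=i+1}^m f(s_j-s_{p(j)}).
\]
The sum is over the labels of $i+1,\ldots,m$, and the sign is $+$ exactly when $m$ and $i$ have the same label. The sum depends on the fixed labels only through $i$ and $b$. By \eqref{eq:density}, it suffices to prove $Z_0(-1)\ge0$.

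We have $Z_m(b)=\Fb(s_m-s_b)$. For $i<m$, index $i+1$ has the label of either $i$ or $b$, so
\begin{equation}\label{eq:Z}
Z_i(b)=f(s_{i+1}-s_i)Z_{i+1}(b)-f(s_{i+1}-s_b)Z_{i+1}(i).
\end{equation}
Put
\[
z_i(b)=\frac{Z_i(b)}{\Fb(s_m-s_b)},\qquad
g_i(b)=\frac{f(s_{i+1}-s_b)}{\Fb(s_m-s_b)},
\]
where $g_i(b)$ is defined for $-1\le b\le i<m$. Then \eqref{eq:Z} becomes
\begin{equation}\label{eq:z}
z_i(b)=\Fb(s_m-s_i)\big[g_i(i)z_{i+1}(b)-g_i(b)z_{i+1}(i)\big].
\end{equation}
With $u=s_{i+1}-s_b>0$ and $c=s_m-s_{i+1}\ge0$,
\[
g_i(b)=h(u)\exp\Big(\int_0^{c}h(u+v)\,dv\Big).
\]
This expression is nonincreasing in $u$ because $h$ is. Hence $g_i(b)$ is positive and nondecreasing in $b$.

We claim that $z_i(b)$ is nonnegative and nonincreasing in $b\in\{-1,\ldots,i-1\}$. This holds for $i=m$, since $z_m\equiv1$. Assume that it holds for $i+1$. For $b<i$ we have $g_i(i)\ge g_i(b)>0$ and $z_{i+1}(b)\ge z_{i+1}(i)\ge0$, so the bracket in \eqref{eq:z} is nonnegative. Its first product is nonincreasing in $b$ and its second is nondecreasing in $b$, so the bracket is nonincreasing in $b$. The claim follows by backward induction, and $i=0$ gives $Z_0(-1)\ge0$.
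\end{IEEEproof}

\begin{lemma}\label{lem:many}
Consider $L$ independent renewal processes and a set $B\subseteq\{1,\ldots,L\}$. Suppose that the processes outside $B$ have age $0$, while those in $B$ have arbitrary ages. Let $R$ be the time of the $r$th point of the superposition and $J$ its owner. For every $r\ge1$ and every bounded Borel function $\psi\ge0$,
\[
\E\Big[\psi(R)\Big(\frac{|B|}{L}-\one\{J\in B\}\Big)\Big]\ge0.
\]
\end{lemma}

\begin{IEEEproof}
The statement is trivial if $|B|\in\{0,L\}$. Otherwise, put $v_l=\E[\psi(R)\one\{J=l\}]$ and fix $l\notin B$ and $l'\in B$. Let $S_m$ and $J_m$ be the time and owner of the $m$th point in the superposition of $l$ and $l'$ alone. Let $Q(s)$ count the points of the other $L-2$ processes in $(0,s]$. All points are distinct almost surely, so for $e\in\{l,l'\}$,
\[
v_e=\sum_{m=1}^r\E\big[\psi(S_m)\one\{Q(S_m)=r-m\}\one\{J_m=e\}\big].
\]
Condition on $Q$ and apply Lemma~\ref{lem:two} to each term. This gives $v_l\ge v_{l'}$. The average of the $v$'s over $B$ is therefore at most their average over all $L$ processes, which is the assertion.
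\end{IEEEproof}

\section{ANALYSIS OF THE DFR CASE}\label{dfr}

Fix a scheme $\pi\in\Pi$. We measure the work left in a request by the time that it would still need if it were given all $L$ threads. We will need this quantity for pairs of requests too, so we define it for groups.

\begin{definition}
A \textit{group} $G$ is a finite nonempty set of requests. Its \textit{closing time} $\sigma_G$ is the first time at which a total of $k$ downloads have completed for requests in $G$.
\end{definition}

Thus $\sigma_{\{i\}}=T_i$, and $\sigma_G\le\min_{i\in G}T_i<\infty$. Since $\pi$ is non-preemptive, no download for $G$ is interrupted before $\sigma_G$.

Given a finite family of disjoint groups, we draw the downloading times in advance, as is customary for bandit problems. For each group $G$ in the family and each thread $l$, take an independent i.i.d.\ sequence $X^G_{l,1},X^G_{l,2},\ldots$ with distribution $F$. The $p$th download that thread $l$ starts for a request in $G$ has duration $X^G_{l,p}$. Requests outside the groups use separate independent sequences. Every download receives an unused independent sample, so the law of the system does not depend on the family chosen.

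Put $S^G_{l,p}=X^G_{l,1}+\cdots+X^G_{l,p}$. Let $u^G_l(t)$ be the time that thread $l$ spends on $G$ during $[0,\min(t,\sigma_G)]$.

\begin{definition}
The \textit{work spent} on $G$ between times $s$ and $t$ is
\[
C_G(s,t)=\frac1L\sum_{l=1}^L\big(u^G_l(t)-u^G_l(s)\big).
\]
The \textit{residual time} $R_G(t)$ is the $k$th smallest of the numbers
\begin{equation}\label{eq:points}
S^G_{l,p}-u^G_l(t),\qquad 1\le l\le L,\quad p\ge1,
\end{equation}
counted with multiplicity.
\end{definition}

For $t\le\sigma_G$, the nonpositive numbers in \eqref{eq:points} correspond to the completed downloads. Each number is a $1$-Lipschitz function of $t$, and hence so is $R_G$. It follows that $R_G(t)>0$ for $t<\sigma_G$ and $R_G(t)=0$ for $t\ge\sigma_G$. The initial values $R_G(0)$ are independent copies of $\tau$. We abbreviate $R_{\{i\}}$ to $R_i$ and $R_{\{i,j\}}$ to $R_{ij}$, and likewise for $C$ and $\sigma$.

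Let $B_G(t)$ be the set of threads working on $G$ at time $t$. Only finitely many downloads start in a bounded interval, so we may take $B_G$ to be piecewise constant and right-continuous. The construction has the following property at each fixed time $t$.

\smallskip
\noindent\textbf{(P)} \textit{Given $\mathcal H_t$, for each group with $t<\sigma_G$ and each thread $l$, the positive numbers $S^G_{l,p}-u^G_l(t)$ form a renewal process. Its age is the elapsed time of the current download if $l\in B_G(t)$, and $0$ otherwise. These processes are conditionally independent over threads and groups.}
\smallskip

Indeed, the history depends on such a sequence $(X^G_{l,p})_p$ only through the values of its completed entries and, if $l\in B_G(t)$, the fact that the next entry exceeds its elapsed time. These conditions concern each sequence separately. If $l\notin B_G(t)$, every download that $l$ has started for $G$ has completed, so its next entry is unused.

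By (P), on $\{t<\sigma_G\}$ the residual time $R_G(t)$ is the $r$th point of a superposition of $L$ renewal processes, where $k-r$ is the number of downloads completed for $G$. The next lemma says that, in distribution, no scheme reduces the residual time by more than the work that it spends.

\begin{lemma}\label{lem:mono}
Let $\mathcal G$ be a finite family of disjoint groups. For $0\le s\le t<\infty$,
\begin{align}
\big(R_G(s)\big)_{G\in\mathcal G}&\lest\big(C_G(s,t)+R_G(t)\big)_{G\in\mathcal G},\label{eq:mono}\\
\big(R_G(s)\big)_{G\in\mathcal G}&\lest\big(C_G(s,\infty)\big)_{G\in\mathcal G}.\label{eq:monoinf}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $s$. For $t\ge s$, let $Y(t)$ be the vector with coordinates $Y_G(t)=C_G(s,t)+R_G(t)$. Let $\phi$ be bounded and nondecreasing, with bounded continuous partial derivatives. The paths of $Y$ are Lipschitz with a deterministic constant, so $\Phi(t)=\E[\phi(Y(t))]$ is Lipschitz.

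Fix $t\ge s$. On $\{t\ge\sigma_G\}$, the coordinate $Y_G$ is constant from $t$ on, and its value is determined by $\mathcal H_t$. On $\{t<\sigma_G\}$, the positive numbers in \eqref{eq:points} are almost surely distinct by (P), and they have no finite accumulation point. The $k$th smallest number thus belongs to a unique thread $J_G$ and keeps its rank for a short time after $t$. It decreases at unit rate if $J_G\in B_G(t)$ and is constant otherwise. Hence the right derivative of $Y_G$ at $t$ is almost surely
\[
\dot Y_G(t)=\one\{t<\sigma_G\}\Big(\frac{|B_G(t)|}{L}-\one\{J_G\in B_G(t)\}\Big).
\]
By dominated convergence, $\Phi$ has right derivative
\[
\sum_{G\in\mathcal G}\E\big[\partial_G\phi(Y(t))\,\dot Y_G(t)\big].
\]

In the term for $G$, condition on $\mathcal H_t$ and on $R_{G'}(t)$ for all $G'\ne G$. Then $\partial_G\phi(Y(t))=\psi(R_G(t))$ for a bounded function $\psi\ge0$. On $\{t<\sigma_G\}$, property (P) shows that the $L$ processes of $G$ satisfy the hypothesis of Lemma~\ref{lem:many} with $B=B_G(t)$. Every term is therefore nonnegative. So $\Phi$ is nondecreasing, which proves \eqref{eq:mono}.

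Since $\sigma_G<\infty$, we have $Y_G(t)=C_G(s,\infty)$ for all large $t$, almost surely. Bounded convergence now gives \eqref{eq:monoinf}.
\end{IEEEproof}

We first draw the consequence for throughput and for in-order delivery. Let $\widehat T_j=\max_{i\le j}T_i$ be the time at which the first $j$ files are all available. Under the greedy scheme, $\widehat T_j=T_j$.

\begin{theorem}\label{thm:order}
Let $n\ge L+k-1$ and let the downloading times be i.i.d.\ and DFR. For every arrival sequence, every $\pi\in\Pi$ and every $N$,
\begin{align*}
\big(T_1^{\gr},\ldots,T_N^{\gr}\big)&\lest\big(\widehat T_1^{\pi},\ldots,\widehat T_N^{\pi}\big),\\
\max_{j\le N}D_j^{\gr}&\lest\max_{j\le N}D_j^{\pi}.
\end{align*}
In particular, no scheme in $\Pi$ clears $N$ requests present at time $0$ in expected time less than $N\E[\tau]$.
\end{theorem}

\begin{IEEEproof}
All work on requests $p,\ldots,j$ is done during $[a_p,\widehat T_j]$, at a total rate of at most one. Hence
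\[
\widehat T_j\ge\max_{1\le p\le j}\Big(a_p+\sum_{i=p}^jC_i(0,\infty)\Big).
\]
By \eqref{eq:monoinf} for singleton groups, $(\tau_i)_{i\le N}\lest(C_i(0,\infty))_{i\le N}$. Comparison with \eqref{eq:greedyT} proves the first claim. The second follows because the $a_j$ are nondecreasing, so that $\max_{j\le N}D_j=\max_{j\le N}(\widehat T_j-a_j)$.
\end{IEEEproof}

Theorem~\ref{thm:order} does not settle the mean delay. A scheme could start several requests and finish first those that happen to go well, making $T_j$ much smaller than $\widehat T_j$. To handle such schemes, we bound the work that two requests consume while both are present.

\begin{lemma}\label{lem:pair}
For every $j\ge1$,
\[
\sum_{i<j}\E_\pi[C_{ij}(a_j,\infty)]\ge\E[w_j(\tau_1,\ldots,\tau_{j-1})].
\]
\end{lemma}

\begin{IEEEproof}
Fix $i<j$. Applying \eqref{eq:monoinf} to the single group $\{i,j\}$ with $s=a_j$ gives
\[
\E_\pi[C_{ij}(a_j,\infty)]\ge\E_\pi[R_{ij}(a_j)].
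\]
At time $a_j$, request $j$ has no completed download, and any download in progress for it has age $0$. So $\sigma_{ij}\le a_j$ if and only if $\sigma_i\le a_j$, and in that case both residual times vanish. Otherwise, the groups $\{i,j\}$ and $\{i\}$ have the same number of completed downloads and the same $L$ ages in (P). Thus $R_{ij}(a_j)$ and $R_i(a_j)$, each in its own construction, have the same conditional law given the history. The history has the same law in both constructions, and therefore
\begin{equation}\label{eq:pair}
\E_\pi[C_{ij}(a_j,\infty)]\ge\E_\pi[R_i(a_j)].
\end{equation}

Now use the family $\{1\},\ldots,\{j-1\}$, and put $Y_i=C_i(0,a_j)+R_i(a_j)$. Let $1\le p\le j$. Requests $p,\ldots,j-1$ receive no work before $a_p$, so $\sum_{i=p}^{j-1}C_i(0,a_j)\le a_j-a_p$. Since residual times are nonnegative,
\[
\sum_{i<j}R_i(a_j)\ge\sum_{i=p}^{j-1}R_i(a_j)\ge\sum_{i=p}^{j-1}Y_i-(a_j-a_p).
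\]
Maximizing over $p$ gives $\sum_{i<j}R_i(a_j)\ge w_j(Y_1,\ldots,Y_{j-1})$. By \eqref{eq:mono} with $s=0$ and $t=a_j$, we have $(\tau_i)_{i<j}\lest(Y_i)_{i<j}$. Hence
\[
\sum_{i<j}\E_\pi[R_i(a_j)]\ge\E[w_j(\tau_1,\ldots,\tau_{j-1})].
\]
Together with \eqref{eq:pair}, this proves the lemma.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $L\ge1$ and $n\ge L+k-1$, and let the downloading times be i.i.d.\ and DFR. For every arrival sequence, every non-preemptive on-line scheme $\pi\in\Pi$ and every $N$,
\[
\sum_{j=1}^N\E_{\gr}[D_j]\le\sum_{j=1}^N\E_\pi[D_j].
\]
In particular, the greedy scheme is delay-optimal in $\Pi$.
\end{theorem}

\begin{IEEEproof}
All indices below are at most $N$. Under $\pi$, let $\beta_i(t)$ be the fraction of the $L$ threads working on request $i$ at time $t$, and let $I_i(t)=\one\{a_i\le t<T_i\}$. We have $\sum_i\beta_i\le1$ and $\beta_i=\beta_iI_i$. Thus, at every time,
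\begin{align*}
\sum_jI_j&\ge\Big(\sum_jI_j\Big)\Big(\sum_i\beta_i\Big)\\
&=\sum_j\beta_j+\sum_j\sum_{i<j}(\beta_i+\beta_j)I_iI_j.
\end{align*}
For $i<j$, both requests are present throughout the possibly empty interval $[a_j,\sigma_{ij})$. Integrating over time therefore yields, on every sample path,
\begin{equation}\label{eq:decomp}
\sum_jD_j\ge\sum_jC_j(0,\infty)+\sum_j\sum_{i<j}C_{ij}(a_j,\infty).
\end{equation}

Each term of \eqref{eq:decomp} is a function of the observed history. Its expectation can thus be computed with any family of groups, and it does not matter that the pairs overlap. By \eqref{eq:monoinf}, $\E_\pi[C_j(0,\infty)]\ge\E[\tau]$. With Lemma~\ref{lem:pair}, we obtain
\[
\sum_j\E_\pi[D_j]\ge\sum_j\Big(\E[\tau]+\E[w_j(\tau_1,\ldots,\tau_{j-1})]\Big).
\]
By \eqref{eq:greedyD}, the right-hand side equals $\sum_j\E_{\gr}[D_j]$.
\end{IEEEproof}

With Poisson arrivals the greedy scheme is an M/G/1 queue. Averaging over the arrivals and applying the Pollaczek--Khinchine formula gives the optimal delay explicitly.

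\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, with Poisson arrivals of rate $\lambda$,
\[
\min_{\pi\in\Pi}\E_\pi[D]=\E[\tau]+\frac{\lambda\E[\tau^2]}{2(1-\lambda\E[\tau])}
\]
if $\lambda\E[\tau]<1$. Otherwise, every scheme in $\Pi$ has infinite mean delay.
\end{corollary}

\textit{Remark 1 (unequal codes).} Suppose that request $i$ uses an $(n_i,k_i)$ code, with $n_i\ge L+k_i-1$ and $k_1\le k_2\le\cdots$. Theorem~\ref{thm:main} still holds. In the definitions of $\sigma_G$ and $R_G$, replace $k$ by $\min_{i\in G}k_i$, and let $\tau_i$ be the time of the $k_i$th point. For $i<j$, the groups $\{i\}$ and $\{i,j\}$ have the same threshold $k_i$, so the proof is unchanged. In particular, for a batch of such files that arrive together, it is optimal to serve them greedily in order of increasing $k_i$.

\textit{Remark 2 (preemption).} For exponential downloads, the greedy scheme is optimal even among preemptive schemes \cite[Theorem 1]{sun15}. This does not carry over to DFR distributions. Take one request with $L=k=1$ and $n=2$, and a distribution with finite mean and strictly decreasing $h$. If the first download is unfinished at time $1$, abandoning it for the second chunk strictly lowers the mean delay.

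\section{ANALYSIS OF THE NWU CASE}\label{nwu}

For $k=1$, the greedy scheme is optimal for all NWU distributions \cite{koole,sun15}. One might expect the same for every $k$. The next theorem rules out even a constant-factor version of that statement.

\begin{theorem}\label{thm:nwu}
For every $c>1$ there exist an NWU distribution with a density and finite moments, integers $L$, $k$ and $n=L+k-1$, a finite set of requests arriving at time $0$, and a scheme $\pi\in\Pi$ such that
\[
\E_{\gr}[D]>c\,\E_\pi[D].
\]
\end{theorem}

\begin{IEEEproof}
Fix a number $N$ of requests with $(N+1)/2>c$. For an even integer $M$, which will tend to infinity, set
\[
L=(2^N-1)M,\quad k=\big(2^N-\tfrac12\big)M,\quad \epsilon=\frac1{NkM}.
\]
Let $\Fb(x)=\exp(-\int_0^xh)$, where $h=(\ln2)/\epsilon$ on the windows $[g,g+\epsilon)$, $g=0,1,2,\ldots$, and $h=0$ elsewhere. An interval of length $x$ meets the windows in a set of measure at most $\lfloor x\rfloor\epsilon+\min(x-\lfloor x\rfloor,\epsilon)$, and $[0,x]$ attains this bound. Hence $F$ is NWU. A downloading time $X$ satisfies $\lfloor X\rfloor\le X\le\lfloor X\rfloor+\epsilon$ and $\Prob(\lfloor X\rfloor=g)=2^{-g-1}$.

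Draw a sequence of downloading times for each request $j$ and thread $l$. Let $A_{j,l}$ be the largest $p\ge0$ such that the integer parts of the first $p$ times sum to $0$. Let $A'_{j,l}$ be the largest $p\ge0$ such that they sum to at most $1$. The laws of these variables do not depend on $M$, and
\begin{align*}
\E[A_{j,l}]&=\sum_{p\ge1}2^{-p}=1,\\
\E[A'_{j,l}]&=\sum_{p\ge1}\big(2^{-p}+p\,2^{-p-1}\big)=2.
\end{align*}

\textit{The greedy scheme.} In less than one unit of time, thread $l$ completes at most $A_{j,l}$ downloads for request $j$. By the law of large numbers, $M^{-1}\sum_lA_{j,l}$ tends in probability to $2^N-1<k/M$. So $\Prob(\tau\ge1)\to1$, and
\begin{equation}\label{eq:bad}
\E_{\gr}[D]=\frac{N+1}{2}\,\E[\tau]\ge\frac{N+1}2-o(1).
\end{equation}

\textit{A better scheme.} Divide the threads into $N$ teams, where team $j$ has $2^{N-j}M$ threads. Under $\pi$, team $j$ works without pause on request $j$ until that request departs. From then on, it works on the unfinished request of smallest index. Threads change requests only when their current request departs, so $\pi\in\Pi$.

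Let $\mathcal E$ be the event that, for every $j$,
\[
\sum_{l\in\text{team }j}A'_{j,l}+\sum_{i<j}\ \sum_{l\in\text{team }i}A_{j,l}\ge k.
\]
The left-hand side has mean
\[
2\cdot2^{N-j}M+(2^N-2^{N-j+1})M=2^NM=k+M/2,
\]
so $\Prob(\mathcal E)\to1$ by the law of large numbers.

We claim that on $\mathcal E$, request $j$ departs by time $t_j=1+jk\epsilon$. Suppose that this holds for all earlier requests and that $T_j>t_j$. Each thread of team $j$ has then worked on request $j$ for at least $1+k\epsilon$ units of time, and has completed at least $\min(A'_{j,l},k)$ downloads. Each thread of an earlier team has worked on request $j$ throughout $[t_{j-1},t_j]$, and has completed at least $\min(A_{j,l},k)$ downloads. On $\mathcal E$ the total is at least $k$, a contradiction. Hence, on $\mathcal E$, all requests depart by $t_N=1+1/M$.

It remains to control the delay outside $\mathcal E$. Fix $j$. Let $V_l$ be the sum of the first $2^{N+1}$ downloading times of thread $l$ for request $j$, and let $\overline V$ be the average of the $V_l$ over team $j$. At least half of the team, and so at least $M/2$ threads, have $V_l\le2\overline V$. These threads alone would supply $2^NM\ge k$ chunks by time $2\overline V$. Thus $T_j\le2\overline V$, and
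\[
\E_\pi[T_j^2]\le4^{N+2}\,\E\big[(\lfloor X\rfloor+1)^2\big],
\]
a finite bound that does not depend on $M$. The Cauchy--Schwarz inequality gives $\E_\pi[T_j\one_{\mathcal E^c}]\to0$. Therefore $\E_\pi[D]\le1+o(1)$. Together with \eqref{eq:bad}, this proves the theorem for large $M$.
\end{IEEEproof}

In this example, a stalled download gets another chance at age $1$. The greedy scheme waits for that chance once per request, whereas the team scheme lets all $N$ requests wait for it together. A DFR distribution has no such rise in its failure rate.

\section{Conclusion}\label{conclusion}

When $n\ge L+k-1$, the optimality of greedy retrieval among non-preemptive on-line schemes does not depend on the memoryless property. It holds for all i.i.d.\ DFR downloading times, all $k$ and all arrival sequences. It does not extend to all NWU distributions, so coding and replication differ in this respect.

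Several questions remain. Our results do not cover $n<L+k-1$. Nor do they cover the shifted exponential distribution fitted to Amazon S3 traces in \cite{chen}, which is not DFR; the experiments there show that the greedy scheme is not optimal on those traces. Finally, we do not know whether, for DFR downloads and $k>1$, the greedy scheme also stochastically minimizes the number of requests in the system at each time.

\begin{thebibliography}{10}

\bibitem{chen}
S.~Chen, Y.~Sun, U.~C. Kozat, L.~Huang, P.~Sinha, G.~Liang, X.~Liu, and N.~B. Shroff, ``When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds,'' in \emph{IEEE INFOCOM}, 2014, arXiv:1404.6687.

\bibitem{koole}
G.~Koole and R.~Righter, ``Resource allocation in grid computing,'' \emph{Journal of Scheduling}, vol.~11, 2008.

\bibitem{kim}
Y.~Kim, R.~Righter, and R.~Wolff, ``Job replication on multiserver systems,'' \emph{Advances in Applied Probability}, vol.~41, 2009.

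\bibitem{sun16}
Y.~Sun, C.~E. Koksal, and N.~B. Shroff, ``On delay-optimal scheduling in queueing systems with replications,'' arXiv:1603.07322, 2016.

\bibitem{shah}
N.~B. Shah, K.~Lee, and K.~Ramchandran, ``When do redundant requests reduce latency?'' in \emph{Allerton Conference}, 2013, arXiv:1311.2851.

\bibitem{joshi}
G.~Joshi, E.~Soljanin, and G.~Wornell, ``Efficient redundancy techniques for latency reduction in cloud systems,'' \emph{ACM Trans. Modeling and Performance Evaluation of Computing Systems}, 2017, arXiv:1508.03599.

\bibitem{sun15}
Y.~Sun, Z.~Zheng, C.~E. Koksal, K.-H. Kim, and N.~B. Shroff, ``Provably delay efficient data retrieving in storage clouds,'' in \emph{IEEE INFOCOM}, 2015, arXiv:1501.01661.

\bibitem{brown}
M.~Brown, ``Bounds, inequalities, and monotonicity properties for some specialized renewal processes,'' \emph{Annals of Probability}, vol.~8, 1980.

\bibitem{kaluza}
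T.~Kaluza, ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Mathematische Zeitschrift}, vol.~28, 1928.

\bibitem{motwani}
R.~Motwani, S.~Phillips, and E.~Torng, ``Nonclairvoyant scheduling,'' \emph{Theoretical Computer Science}, vol.~130, 1994.

\end{thebibliography}

\end{document}
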